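\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\title{Gradient Play and Nash Equilibria:\\ A Universal Learning Rate Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient play with constant learning rates avoids some Nash equilibria and converges to some points that are not equilibria. This paper shows that the learning rates alone can remove both failures. It first constructs a single deterministic schedule, with one nonnegative learning rate per player and per iteration, which does not depend on the losses, on the number of players, or on the dimensions. Under this schedule, a generic critical point of any smooth general-sum game is asymptotically stable if and only if it is a local Nash equilibrium. For quadratic games the convergence is global. The paper then proves, without genericity, that a Nash equilibrium with positive definite individual Hessians can be exponentially stabilized by a periodic schedule if and only if its Jacobian is invertible, and that a period polynomial in the dimension suffices. Finally, it shows that no schedule fixed in advance has a convergence time bounded in terms of the dimension and the condition number.

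For the theory of learning in games, these results mean that a common clock is enough to select the generic local Nash equilibria. The players need no memory, no randomization, no second-order information, and no knowledge of each other's losses.
\end{abstract}

\section{Introduction}

Many learning problems are games in which several models minimize different losses. Examples include generative adversarial networks \citep{goodfellow} and multi-agent reinforcement learning. The basic training method is gradient play, in which every player follows the gradient of her own loss. It is \emph{uncoupled}, since no player uses the loss of another, and it keeps nothing in memory besides the current strategies.

Despite its simplicity, gradient play does not select the right points. It avoids a non-negligible set of local Nash equilibria of general-sum games \citep{mrs}, including equilibria of linear-quadratic dynamic games \citep{mrjs}. It is also attracted by critical points that are not Nash equilibria, even in zero-sum games \citep{dp,mrs}. The first failure is shared by a large class of methods: \citet{hm} prove that no smooth, autonomous and uncoupled dynamics makes the Nash equilibrium linearly stable in all games.

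Several remedies have been studied. Unequal constant learning rates change the set of stable points \citep{chasnov}. In zero-sum games, a large ratio between the rates selects local minimax points rather than Nash equilibria \citep{jnj,fr}. Still for zero-sum games, \citet{adolphs} and \citet{mjs} remove the spurious attractors with second-order information. For finite games, randomized search with memory finds equilibria \citep{fy,gl}. \citet{ts23,ts25} stabilize an isolated completely mixed equilibrium by adding auxiliary states tuned to the game, and they prove that no dynamics in their class works for all games. Closest to this paper, \citet{sa} keep gradient descent-ascent unchanged and make it converge on convex-concave zero-sum games, with time-varying learning rates that are sometimes negative.

These works leave the following question open. Is there one uncoupled first-order method whose attractors, in general-sum games, are the local Nash equilibria and no other critical points? In particular, can gradient play itself be such a method?

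\paragraph{Our work.} This paper answers both questions positively for generic critical points. It treats the learning rates as an open-loop control that must steer all games at once. The main result, Theorem \ref{th:main}, gives one schedule of nonnegative learning rates for all numbers of players and all dimensions. Under this schedule, generic local Nash equilibria are asymptotically stable, with error $O(e^{-t/\log t})$, and all other generic critical points are unstable. Here ``generic'' refers to an explicit open set of Jacobians of full measure.

The proof rests on one mechanism. When a player overshoots her best response, she amplifies the last move of an opponent and feeds it back into the opponent's gradient. Positive learning rates can thus produce moves of either sign, along single directions that the schedule does not know. These moves suffice to carry out Gaussian elimination on the unknown Jacobian.

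Two further results complete the picture. Theorem \ref{th:periodic} removes the genericity assumption when the schedule may depend on the game, and gives a period polynomial in the dimension. Proposition \ref{pr:lower} shows that the asymptotic form of Theorem \ref{th:main} cannot be replaced by a bound in terms of the dimension and the condition number. The results describe what learning rates can achieve. The universal schedule is not meant for practical training.

Note that several ingredients have antecedents. Nested time scales ordered by leading principal minors go back to \citet{ff}, whose gains depend on the matrix and may be negative. Pairing two moves of opposite signs to obtain a second-order contraction is the device of \citet{sa}. Periodic feedback is known to be stronger than constant feedback in decentralized and in simultaneous stabilization \citep{am,kpt}, and \citet{brockett} asked which linear systems can be stabilized by memoryless time-varying gains. In those works the gains are designed for given systems and have no sign constraint. Steering a continuum of systems by polynomial approximation is the idea of ensemble control \citep{lk}. Our instability argument is a quantitative form of saddle avoidance \citep{lee}, and the structure theory of Lie algebras was applied to switched systems by \citet{al}.

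\paragraph{Notations.} The following conventions are used.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\vol$ is the Lebesgue measure.
\item There are $N$ players with dimensions $d_1,\dots,d_N$, and $n=\sum_i d_i$. The $n\times d_i$ matrix $E_i$ is the inclusion of the $i$-th block in $\R^n$. For an $n\times n$ matrix $J$, we write $J_{ik}=E_i^\top JE_k$.
\item A player $i>N$ is given dimension zero, so that her moves have no effect.
\item A projection is a matrix $R$ with $R^2=R$. It need not be orthogonal.
\item For a symmetric matrix $A$, the matrix $\varphi(A)$ is obtained by applying $\varphi$ to the eigenvalues.
\end{itemize}

\section{Gradient Play: Equilibria and Stability}
\label{sec:setting}

\paragraph{Equilibria of smooth games.} Player $i$ chooses $x_i\in\R^{d_i}$ and has a loss $f_i\in\mathcal C^3(\R^n)$. Write $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_N)$. A point $x^*$ is \emph{critical} if $F(x^*)=0$, and its \emph{Jacobian} is $J=F'(x^*)$. The diagonal blocks $J_{ii}$ are Hessians, hence symmetric. Conversely, every matrix with symmetric diagonal blocks is the Jacobian of a game with quadratic losses.

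The point $x^*$ is a \emph{local Nash equilibrium} if each $x_i^*$ is a local minimizer of $f_i$ when the other strategies are held fixed. If all the blocks $J_{ii}$ of a critical point are invertible, this is equivalent to $J_{ii}\succ0$ for all $i$.

\paragraph{Gradient play.} A \emph{schedule} is an array of numbers $\eta_i(t)\ge0$. It defines the iteration
\begin{equation}
x_i(t+1)=x_i(t)-\eta_i(t)F_i(x(t)),\qquad t\ge0. \label{eq:play}
\end{equation}
A critical point $x^*$ is \emph{stable} if, for every neighborhood $U$ of $x^*$, the trajectory stays in $U$ whenever $x(0)$ is close enough to $x^*$. It is \emph{asymptotically stable} if these trajectories also converge to $x^*$. It is \emph{exponentially stable} if they satisfy $|x(t)-x^*|\le C\theta^t|x(0)-x^*|$ for some $C$ and some $\theta<1$.

\paragraph{Counterexamples.} Take two scalar players with $f_1=\frac12(x_1-2x_2)^2$ and $f_2=\frac12(x_2-2x_1)^2$. The origin is the unique Nash equilibrium, and
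\begin{equation}
J=\begin{pmatrix}1&-2\\-2&1\end{pmatrix}. \label{eq:example}
\end{equation}
For every positive diagonal matrix $D$ we have $\det(DJ)<0$, so $I-DJ$ has an eigenvalue larger than one. Thus all constant learning rates fail. Learning rates in $[0,1]$ fail too, even if they are chosen adaptively. Indeed, the update $x_1\leftarrow(1-\eta_1)x_1+2\eta_1x_2$ and its counterpart for $x_2$ never decrease $\min(x_1,x_2)$ on the positive quadrant. A successful schedule must therefore overshoot the best response.

For the opposite failure, take $f_1=-f_2=-\frac12x_1^2+2x_1x_2-x_2^2$. The Jacobian at the origin has trace $1$ and determinant $2$. The origin is therefore attracting for small equal learning rates, although the first player is at a maximum of her loss.

\paragraph{Example of a successful schedule.} In the game \eqref{eq:example}, let player $2$ move with rate $1$, then player $1$ with rates $2$ and $7/3$, then player $2$ with rate $1$. The iterates are
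\[
(x_1,x_2)\to(x_1,2x_1)\to(7x_1,2x_1)\to(0,2x_1)\to(0,0).
\]
These four rates are tuned to the game. The difficulty is to obtain the same effect without knowing the game.

\section{Control Formulation of Gradient Play}

\subsection{Learning Rates as Controls}

All the schedules that we construct move one player at a time. A \emph{step} $(i,\eta)$ is an iteration in which player $i$ uses the rate $\eta>0$ and the others wait. Its derivative at a critical point is
\[
T_i(\eta)=I-\eta X_i,\qquad X_i=E_iE_i^\top J.
\]
A \emph{word} $\Sigma$ is a finite sequence of steps. We write $|\Sigma|$ for its length and $M_\Sigma(J)$ for the product of its matrices $T_i(\eta)$, with the first step on the right. The control problem is to find one word for which $M_\Sigma(J)$ is small on a whole class of Jacobians.

\subsection{An Elimination Procedure}
\label{sec:elim}

We first describe the maps that the words will imitate. Suppose that every $J_{ii}$ is positive definite with simple eigenvalues. Fix a player $a$, called the \emph{relay}. Let $\lambda_1<\dots<\lambda_{d_a}$ be the eigenvalues of $J_{aa}$, with unit eigenvectors $v_1,\dots,v_{d_a}$. The linearized best response of the relay is the projection
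\[
B_a=I-E_aJ_{aa}^{-1}E_a^\top J.
\]
For $k\ne a$ and $1\le r\le d_a$, define two vectors in the block of player $k$:
\[
p_{k,r}=E_kJ_{ka}v_r,\qquad q_{k,r}=E_kJ_{ak}^\top v_r.
\]
The procedure starts from $R=B_a$ and goes through the pairs $(k,r)$ in lexicographic order. With $p=p_{k,r}$ and $q=q_{k,r}$, it computes
\begin{equation}
s=q^\top JRp,\qquad
\Pi=\begin{cases}s^{-1}Rp\,q^\top JR,& s\neq0,\\ 0,& s=0,\end{cases}
\qquad R'=R-\Pi, \label{eq:elim}
\end{equation}
and replaces $R$ by $R'$. We call $s$ the \emph{pivot}. Since $\Pi^2=\Pi=R\Pi=\Pi R$, the matrix $R'$ is again a projection, and
\begin{equation}
R'\Pi=\Pi R'=0,\qquad R'R=RR'=R'. \label{eq:nested}
\end{equation}
Denote the last projection by $R^{(a)}(J)$. None of these matrices or pivots depends on the signs of the $v_r$. If $a>N$, then $R^{(a)}(J)=B_a=I$.

\subsection{Generic Jacobians}

Let $a$ be the first player of largest dimension. Form an $n\times n$ matrix $P$ from the columns of $E_a$, followed by the vectors $p_{k,r}$ with $k\ne a$ and $r\le d_k$, in lexicographic order. Form $Q$ in the same way from $E_a$ and the $q_{k,r}$.

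\begin{Assumption}\label{as:generic}
The Jacobian $J$ satisfies the following.
\begin{enumerate}[label=A.\arabic*]
\item Every block $J_{ii}$ is invertible and has simple eigenvalues.
\item If all these blocks are positive definite, then all leading principal minors of $Q^\top JP$ are nonzero.
\end{enumerate}
\end{Assumption}

\begin{lem}\label{le:generic}
For all dimensions $d_1,\dots,d_N$, the following statements hold.
\begin{itemize}
\item Assumption \ref{as:generic} defines an open set of full measure in the space of matrices with symmetric diagonal blocks. The same is true within the Jacobians of potential games ($J=J^\top$) and of two-player zero-sum games ($J_{21}=-J_{12}^\top$).
\item If $J$ satisfies Assumption \ref{as:generic} and all $J_{ii}\succ0$, then $R^{(a)}(J)=0$ for the player $a$ above.
\end{itemize}
\end{lem}

\begin{proof}
(For Lemma \ref{le:generic}). Condition A.1 is open and holds almost everywhere. Where it holds, the signatures of the blocks are locally constant and the eigenvectors can locally be chosen continuous. Hence the whole assumption is open.

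Now fix positive definite diagonal blocks satisfying A.1. The minors in A.2 are polynomials in the off-diagonal blocks. By Fubini's theorem, it suffices to find one choice for which none of them vanishes. Take $J_{ka}=\epsilon\sum_{r\le d_k}e_rv_r^\top$, where $(e_r)$ is the standard basis of $\R^{d_k}$. Take $J_{ak}=J_{ka}^\top$, or $J_{ak}=-J_{ka}^\top$ in the zero-sum case, and set the other off-diagonal blocks to zero. Then $P$ is invertible, and the columns of $Q$ equal those of $P$ up to sign. For small $\epsilon>0$, the symmetric part of $P^\top JP$ is positive definite, so its leading principal minors are nonzero.

For the second statement, suppose that the current projection has the form
\[
R=I-\tilde P(\tilde Q^\top J\tilde P)^{-1}\tilde Q^\top J.
\]
Its kernel is the range of $\tilde P$, and its range is the kernel of $\tilde Q^\top J$. This holds initially with $\tilde P=\tilde Q=E_a$. The next pivot is the Schur complement
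\[
s=\det\big([\tilde Q\ q]^\top J[\tilde P\ p]\big)\big/\det(\tilde Q^\top J\tilde P).
\]
If $s\ne0$, then $R'p=0$, $q^\top JR'=0$, and the rank drops by one. By \eqref{eq:nested}, $R'$ then has the same form, with $p$ and $q$ appended to $\tilde P$ and $\tilde Q$.

We proceed by induction on $k$. By A.2, the first $d_k$ pivots of player $k$ are nonzero. Since $P$ is invertible, the corresponding vectors $p_{k,r}$ span her block. Her remaining pairs thus have $Rp=0$ and change nothing. At the end the kernel contains every block.
\end{proof}

\section{Simultaneous Control of Linearized Games}
\label{sec:linear}

In this section we show that one word can imitate the elimination procedure on a whole class of Jacobians. Fix an integer $m\ge2$. Let $\K_m$ be the class of Jacobians, with at most $m$ players and arbitrary dimensions, that satisfy Assumption \ref{as:generic} and the following bounds:
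\begin{itemize}
\item $\|J\|\le m$, and the eigenvalues of each $J_{ii}$ are at least $1/m$ and at least $1/m$ apart;
\item for every relay, all projections $R$ in the procedure have norm at most $m$, and every nonzero pivot satisfies $1/m\le|s|\le m$.
\end{itemize}
A given Jacobian has finitely many pivots and projections. Hence every $J$ with positive definite diagonal blocks that satisfies Assumption \ref{as:generic} lies in $\K_m$ for all large $m$.

\subsection{Achievable Maps}

A word is \emph{$m$-admissible} if it uses only players $i\le m$ and rates in $(0,1/m]\cup[m,\infty)$. A matrix-valued function $G$ on $\K_m$ is \emph{achievable} if
\[
\inf_{\Sigma\ m\text{-admissible}}\ \sup_{J\in\K_m}\|M_\Sigma(J)-G(J)\|=0.
\]
Each $M_\Sigma$ is bounded on $\K_m$. Therefore achievable functions are bounded, and products and uniform limits of achievable functions are achievable. For instance, $B_a$ is achievable for $a\le m$, because
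\[
T_a(1/m)^\nu=B_a+E_a(I-J_{aa}/m)^\nu J_{aa}^{-1}E_a^\top J
\quad\text{and}\quad \|I-J_{aa}/m\|\le1-m^{-2}.
\]
The next lemma produces moves of arbitrary sign from positive learning rates.

\begin{lem}\label{le:relay}
Let $a,k\le m$ be distinct, and let $\varphi$ be a continuous real function on $[1/m,m]$. Set
\[
Y_\varphi=E_kJ_{ka}\,\varphi(J_{aa})\,J_{ak}E_k^\top J.
\]
Then $B_a(I+Y_\varphi)B_a$ is achievable.
\end{lem}

\begin{proof}
(For Lemma \ref{le:relay}). Write $A=J_{aa}$ and $B=B_a$.
\begin{enumerate}
\item Suppose first that $\varphi(\lambda)=\lambda^{-1}\sum_{r=1}^\ell c_r(-\lambda)^r$ with all $c_r\ge0$. For $h>0$ define
\[
W_0=T_k(h)B,\qquad W_r=T_k(c_rh^{2r-1})\,T_a(h^{-2})\,W_{r-1},\quad 1\le r\le \ell,
\]
where steps of rate zero are omitted. For small $h$ all these steps are $m$-admissible, so $BW_\ell$ is achievable.

Decompose a matrix $W$ as $W=y+E_aA^{-1}u$, with $y=BW$ and $u=E_a^\top JW$. Multiplication on the left by $T_a(\eta)$ leaves $y$ unchanged and replaces $u$ by $(I-\eta A)u$. Multiplication by $T_k(\beta)$ acts as
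\begin{equation}
y\leftarrow y-BE_k(\beta\gamma),\qquad u\leftarrow u-J_{ak}(\beta\gamma),\qquad
\text{where }\gamma=E_k^\top Jy+J_{ka}A^{-1}u. \label{eq:kstep}
\end{equation}
Set $g=J_{ak}E_k^\top JB$. We claim that the components of $W_r$ satisfy
\begin{equation}
h^{2r-1}u_r=-(-A)^rg+O(h),\qquad
y_r=B+\sum_{j=1}^rc_jBE_kJ_{ka}A^{-1}(-A)^jg+O(h) \label{eq:claim}
\end{equation}
as $h\to0$, with constants depending only on $m$ and $c_1,\dots,c_\ell$.

For $r=0$, we have $u_0=-hg$ and $y_0=B+O(h)$. Assume \eqref{eq:claim} for $r-1$. After the step of player $a$, the new component $\tilde u$ satisfies
\[
h^{2r-1}\tilde u=(h^2I-A)\,h^{2r-3}u_{r-1}=-(-A)^rg+O(h).
\]
In the following step of player $k$, we have $\beta=c_rh^{2r-1}=O(h)$, and thus
\[
\beta\gamma=-c_rJ_{ka}A^{-1}(-A)^rg+O(h).
\]
By \eqref{eq:kstep}, this gives the formula for $y_r$. It also changes $u$ by $O(1)$, hence $h^{2r-1}u$ by $O(h)$. This proves \eqref{eq:claim}. Consequently $BW_\ell=y_\ell$ converges to $B(I+Y_\varphi)B$ uniformly on $\K_m$.

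\item Let $\mathcal P$ be the uniform closure on $[1/m,m]$ of the polynomials in $-\lambda$ with nonnegative coefficients. It is closed under sums, products, and multiplication by nonnegative numbers. It contains $-\lambda/m$ and $1-\lambda/m$, and therefore also
\[
-\frac{\lambda}{m}\sum_{j=0}^{\nu-1}\Big(1-\frac\lambda m\Big)^j=\Big(1-\frac\lambda m\Big)^\nu-1.
\]
Letting $\nu\to\infty$ gives $-1\in\mathcal P$. So $\mathcal P$ contains all polynomials, and by the Weierstrass theorem all continuous functions.

The functions treated in the first step are exactly the negatives of the polynomials in $-\lambda$ with nonnegative coefficients. They are therefore dense. Since $A$ is symmetric, $\|Y_\varphi-Y_\psi\|\le m^3\sup|\varphi-\psi|$ on $\K_m$, and the lemma follows.\qedhere
\end{enumerate}
\end{proof}

\subsection{Contraction on the Whole Class}

If the support of $\varphi$ contains only one eigenvalue $\lambda_r$ of $J_{aa}$, then $Y_\varphi=\varphi(\lambda_r)\,p_{k,r}q_{k,r}^\top J$. This is the rank-one map needed in \eqref{eq:elim}. The eigenvalues are unknown, so we slide a narrow window across their range.

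\begin{theo}\label{th:linear}
For every $m\ge2$, there is an $m$-admissible word $\Sigma_m$ such that $\|M_{\Sigma_m}(J)\|\le1/4$ for all $J\in\K_m$.
\end{theo}

\begin{proof}
(For Theorem \ref{th:linear}). By Lemma \ref{le:generic}, the product $R^{(m)}\cdots R^{(1)}$ vanishes on $\K_m$. It is thus enough to show that each $R^{(a)}$ is achievable.

Fix distinct $a,k\le m$, and write $d=d_a$. Let $R_0$ be the projection just before the pairs of player $k$ are processed. Let $R_r$, $\Pi_r$ and $s_r$ be the quantities produced by the pair $(k,r)$, so that $R_{r-1}=R_r+\Pi_r$. We prove that if $R_0$ is achievable, then so is $R_d$. Since $B_a$ is achievable, induction on $k$ then gives the theorem.

Interpolate between the projections by setting $R_{r-\theta}=R_r+\theta\Pi_r$ for $\theta\in[0,1]$. Let $\omega(\xi)$ be the number of eigenvalues of $J_{aa}$ that are at most $\xi$, and let $\delta=1/(3m)$. We prove the following statement for $\xi=0,\delta,2\delta,\dots$:
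\begin{equation}
\text{some achievable $G$ equals, at every $J\in\K_m$, a matrix $R_\rho$ with } \omega(\xi)\le\rho\le\omega(\xi+\delta). \label{eq:sweep}
\end{equation}
The real index $\rho$ may depend on $J$. For $\xi=0$, take $G=R_0$. For $\xi\ge m$, the statement forces $G=R_d$, as required.

Suppose that $G$ satisfies \eqref{eq:sweep} at $\xi-\delta$, so that $\omega(\xi-\delta)\le\rho\le\omega(\xi)$. For $j\ge1$, choose a continuous function $\varphi_j$ with values in $[0,1]$ such that
\[
\varphi_j=1\ \text{ on }\Big[\xi-\delta,\ \xi+\frac{\delta}{j+1}\Big],\qquad
\varphi_j=0\ \text{ outside }\Big(\xi-2\delta,\ \xi+\frac\delta j\Big).
\]
By \eqref{eq:nested}, we have $G=GB_a=B_aG$. Lemma \ref{le:relay} therefore shows that
\[
K_j=G\,(I+m^{-1}Y_{\varphi_j})\,G\cdot G\,(I-m^{-1}Y_{\varphi_j})\,G
\]
is achievable. We show that $K_\nu\cdots K_1$ converges uniformly on $\K_m$ to a function satisfying \eqref{eq:sweep} at $\xi$. Fix $J$. The open interval $(\xi-2\delta,\xi+\delta)$ has length $1/m$, so it contains at most one eigenvalue of $J_{aa}$. There are three cases.
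\begin{enumerate}
\item \emph{It contains no eigenvalue.} Then $G=R_{\omega(\xi)}$ is a projection and $Y_{\varphi_j}=0$. All the products equal $G$.

\item \emph{It contains $\lambda_r$, and $s_r=0$.} Then $r-1\le\rho\le\omega(\xi)\le r$, and $G=R_{r-1}=R_r=R_{\omega(\xi)}$. The matrix $GY_{\varphi_j}G$ has square zero, because $s_r=0$. Again all the products equal $G$.

\item \emph{It contains $\lambda_r$, and $s_r\ne0$.} Then $G=R_r+\theta\Pi_r$ with $\theta=r-\rho\in[0,1]$. By \eqref{eq:elim} and \eqref{eq:nested},
\[
G^2=R_r+\theta^2\Pi_r,\qquad GY_{\varphi_j}G=\varphi_j(\lambda_r)\,s_r\,\theta^2\,\Pi_r.
\]
Hence
\[
K_\nu\cdots K_1=R_r+\theta_\nu\Pi_r,\qquad
\theta_\nu=\prod_{j=1}^\nu\theta^4\big(1-m^{-2}\varphi_j(\lambda_r)^2s_r^2\big),
\]
and every factor lies in $[0,1]$. For a given $\nu\ge1$, one of the following holds:
\begin{itemize}
\item $\lambda_r\le\xi-\delta$. Then $\rho=r$, so $\theta_\nu=0$.
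\item $\xi-\delta<\lambda_r\le\xi+\delta/(\nu+1)$. Then $\varphi_j(\lambda_r)=1$ for all $j\le\nu$, so $\theta_\nu\le(1-m^{-4})^\nu$.
\item $\lambda_r>\xi+\delta/(\nu+1)$. Then $\rho=r-1$ and $\varphi_j(\lambda_r)=0$ for all $j>\nu$, so all later factors equal $1$.
\end{itemize}
In each case the limit $\theta_\infty$ satisfies $0\le\theta_\nu-\theta_\infty\le(1-m^{-4})^\nu$. Moreover, $\theta_\infty=0$ if $\lambda_r\le\xi$. The new index $r-\theta_\infty$ therefore lies between $\omega(\xi)$ and $\omega(\xi+\delta)$.
\end{enumerate}
Since $\|\Pi_r\|\le2m$, the convergence is uniform on $\K_m$. The limit is achievable and satisfies \eqref{eq:sweep} at $\xi$, which completes the induction.
\end{proof}

\section{Analysis of Universal and Periodic Learning Rates}

\subsection{Universal Learning Rates}

We now return to nonlinear games and place the critical point at the origin. Call $F$ \emph{$m$-regular} if $J\in\K_m$ and $|F(x)-Jx|\le m|x|^2$ for $|x|\le1$. An \emph{$m$-test} is a word in which players $1,\dots,m$ take turns, each making one run of steps with rate $1/m$. The runs may have any lengths. Tests will expel the iterates from critical points that are not equilibria. The next lemma shows that their effect near an equilibrium is bounded independently of their length.

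\begin{lem}\label{le:nonlinear}
For every $m\ge2$ there are $r_m\in(0,1]$ and $C_m\ge1$ such that, for every $m$-regular $F$ and every starting point $x$ with $|x|\le r_m$:
\begin{itemize}
\item along $\Sigma_m$, all iterates have norm at most $C_m|x|$, and the last has norm at most $|x|/2$;
\item along any $m$-test, all iterates have norm at most $C_m|x|$.
\end{itemize}
\end{lem}

\begin{proof}
(For Lemma \ref{le:nonlinear}). On the unit ball, a step $(i,\eta)$ multiplies the norm by at most $1+2m\eta$. At a point $z$ of this ball, it differs from $T_i(\eta)z$ by at most $m\eta|z|^2$. Induction over the finitely many steps of $\Sigma_m$ gives a constant $C\ge1$, depending only on $m$ and $\Sigma_m$, with the following property. For $|x|\le1/C$, all iterates have norm at most $C|x|$, and the last is within $C|x|^2$ of $M_{\Sigma_m}(J)x$. By Theorem \ref{th:linear}, the first statement holds for $|x|\le1/(4C)$.

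Next, consider a run of player $i$ from a point of norm $\epsilon\le1/(9m^4)$. As long as the current point $z$ satisfies $|z_i|\le2m^2\epsilon$, we have $|z|\le3m^2\epsilon\le1$ and $|z|^2\le\epsilon$. The next value of $z_i$ then has norm at most
\[
(1-m^{-2})|z_i|+\epsilon+|z|^2\le2m^2\epsilon.
\]
So the whole run stays within norm $3m^2\epsilon$. A test consists of $m$ runs, which gives the second statement with the constant $(3m^2)^m$ and a sufficiently small $r_m$.
\end{proof}

\paragraph{Definition of the schedule.} The schedule consists of stages $m=2,3,\dots$. Stage $m$ starts at time $t_m$, with $t_2=0$, and has two parts.
\begin{enumerate}[label=Part \arabic*.,leftmargin=1.6cm]
\item Repeat the word $\Sigma_m$ exactly $\nu_m$ times. This ends at time $t_m'=t_m+\nu_m|\Sigma_m|$.
\item Run the $m$-test in which a run that starts at time $\tau$ has length $m^3\tau$. This ends at time $t_{m+1}=(1+m^3)^mt_m'$.
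\end{enumerate}
To choose $\nu_m$, set $b_m=(1+m^3)^m(1+|\Sigma_m|)+|\Sigma_{m+1}|$. Take an integer $\nu_m\ge\max(t_m,3)$ so large that
\begin{equation}
C_m2^{-\nu_m}\le r_{m+1},\qquad\text{and}\qquad C_mC_{m+1}2^{-t/b_m}\le e^{-t/\log t}\quad\forall t\ge\nu_m. \label{eq:nu}
\end{equation}
Nothing in this definition depends on the game, the number of players, or the dimensions.

Call a critical point \emph{generic} if its Jacobian satisfies Assumption \ref{as:generic} and no eigenvalue of a block $J_{ii}$ is the reciprocal of a rate in the schedule. The rates of stage $m$ lie outside $(1/m,m)$, so every compact subset of $(0,\infty)$ contains only finitely many such reciprocals. By Lemma \ref{le:generic}, the generic Jacobians form an open set of full measure. This also holds within potential games and within two-player zero-sum games.

\begin{theo}\label{th:main}
Run gradient play \eqref{eq:play} with the schedule above on any game with $\mathcal C^3$ losses, and let $x^*$ be a generic critical point.
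\begin{itemize}
\item If $x^*$ is a local Nash equilibrium, then it is asymptotically stable, and
\[
|x(t)-x^*|=O\big(e^{-t/\log t}\big)
\]
for every $x(0)$ in a neighborhood of $x^*$. If the losses are quadratic, this holds for every $x(0)\in\R^n$.
\item If $x^*$ is not a local Nash equilibrium, then it is not stable. If the losses are real analytic, the set of $x(0)\in\R^n$ for which $x(t)\to x^*$ has measure zero.
\end{itemize}
\end{theo}

\begin{proof}
(For Theorem \ref{th:main}). Take $x^*=0$.
\begin{enumerate}
\item Suppose that $0$ is a local Nash equilibrium. Then $F$ is $m$-regular for all $m$ larger than or equal to some $m_0$. By continuity, $|x(t_{m_0})|\le r_{m_0}$ for all $x(0)$ in a neighborhood of $0$.

If $m\ge m_0$ and $|x(t_m)|\le r_m$, then Lemma \ref{le:nonlinear} and \eqref{eq:nu} give
\[
|x(t_m')|\le2^{-\nu_m}r_m,\qquad |x(t_{m+1})|\le C_m2^{-\nu_m}\le r_{m+1}.
\]
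By induction, these bounds hold for all $m\ge m_0$. Let $t\in[t_m',t_{m+1}']$, and let $j$ be the number of copies of $\Sigma_{m+1}$ completed by time $t$ in stage $m+1$. Then
\[
|x(t)|\le C_mC_{m+1}2^{-\nu_m-j},\qquad
\nu_m\le t\le t_{m+1}+(j+1)|\Sigma_{m+1}|\le b_m(\nu_m+j),
\]
where the last inequality uses $t_m\le\nu_m$. By \eqref{eq:nu}, $|x(t)|\le e^{-t/\log t}$ for all $t\ge t'_{m_0}$.

This bound is uniform over the neighborhood. Together with continuity over finite times, it gives asymptotic stability. For quadratic losses, $x(t)$ is linear in $x(0)$, and the global statement follows by scaling.

\item Suppose now that $0$ is not a local Nash equilibrium. Then some block $J_{ii}$ has a negative eigenvalue. Let $\lambda>0$ be the smallest absolute value of an eigenvalue of a diagonal block, and set $\Lambda=\|J\|+\lambda$. Choose an open ball $U$ around $0$, of radius at most $1$, on which
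\[
\|\nabla^2_{x_kx_k}f_k-J_{kk}\|\le\lambda/8\qquad\text{for all }k.
\]
Fix an integer $m_0\ge\max(2,N,2\Lambda,4/\lambda)$. For $t\ge t_{m_0}$, let $S_t\subset U$ be the Borel set of states at time $t$ whose future trajectory stays in $U$. We claim that
\begin{equation}
\vol(S_t)=0,\qquad\forall t\ge t_{m_0}. \label{eq:null}
\end{equation}

First we bound the loss of volume. Let $H$ be any average of Hessians $\nabla^2_{x_kx_k}f_k$ over points of $U$. Its eigenvalues have absolute values in $[\lambda/2,\Lambda]$. Every rate $\eta$ used from time $t_{m_0}$ on lies outside $(1/m_0,m_0)$, so all eigenvalues of $I-\eta H$ have absolute value at least $1/2$. Each such step changes only one block. It is therefore injective on the convex set $U$, with Jacobian determinant at least $2^{-n}$ in absolute value. The step at time $t$ maps $S_t$ into $S_{t+1}$, whence
\begin{equation}
\vol(S_t)\le2^{n\tau}\vol(S_\tau),\qquad \forall\tau\ge t. \label{eq:volume}
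\end{equation}

Next let $m\ge m_0$, and let $\tau$ be the time at which player $i$ starts her run in the test of stage $m$. Let $v$ be an eigenvector of $J_{ii}$ with negative eigenvalue. Take two points of $S_\tau$ whose difference is a multiple of $E_iv$. During the run, their difference $z$ stays in block $i$ and evolves by $z'=(I-H/m)z$, where $H$ varies from step to step and $\|H-J_{ii}\|\le\lambda/8$. Split $z=z_-+z_+$ along the negative and positive eigenspaces of $J_{ii}$. Then
\[
|z_-'|\ge\Big(1+\frac\lambda m\Big)|z_-|-\frac{\lambda}{8m}|z|,\qquad
|z_+'|\le|z_+|+\frac{\lambda}{8m}|z|.
\]
If $|z_-|\ge|z_+|$, then $|z|\le2|z_-|$, and so
\[
|z_-'|-|z_+'|\ge\Big(1+\frac{\lambda}{2m}\Big)\big(|z_-|-|z_+|\big).
\]
Initially $z_+=0$. Over the $m^3\tau$ steps of the run, the distance thus grows by a factor of at least $(1+2/m^2)^{m^3\tau}\ge2^{m\tau}$. Both trajectories stay in $U$, so their initial distance is at most $2^{1-m\tau}$.

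Applying Fubini's theorem along the lines parallel to $E_iv$ gives $\vol(S_\tau)\le2^{n-m\tau}$. By \eqref{eq:volume}, $\vol(S_t)\le2^{n+(n-m)\tau}$ for all large $m$. Letting $m\to\infty$ proves \eqref{eq:null}.

\item Since $0$ is generic, every step of the schedule is a local diffeomorphism at $0$. The image at time $t_{m_0}$ of any neighborhood of $0$ therefore has positive volume. By \eqref{eq:null}, some trajectory from that neighborhood leaves $U$, so $0$ is not stable.

If the losses are analytic, the Jacobian determinant of each step is analytic and nonzero at $0$. It is then nonzero almost everywhere. By the inverse function theorem, the preimage of a null set under each step is null. A trajectory converging to $0$ satisfies $x(t)\in S_t$ for some $t\ge t_{m_0}$, so the corresponding initial points lie in a countable union of null sets.\qedhere
\end{enumerate}
\end{proof}

\paragraph{Some remarks.}
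\begin{itemize}
\item Each player needs only her label, the iteration count, and her current gradient. There is no conflict with \citet{hm}, whose dynamics do not depend on time.
\item The theorem concerns exact gradients and unconstrained strategies. For non-quadratic games the convergence is local, and the neighborhood may be very small.
\item The theorem does not cover the mixed equilibria of finite games studied by \citet{ts23,ts25}, where the blocks $J_{ii}$ vanish. Some condition on these blocks is necessary. For $f_1=-f_2=x_1x_2$, every iteration with nonnegative rates has determinant at least one, so no schedule makes the origin asymptotically stable \citep{sa}.
\end{itemize}

\subsection{Periodic Learning Rates}

Assumption \ref{as:generic} excludes some structured games, such as those with repeated eigenvalues or sparse interactions. If the schedule may depend on the game, no such exclusion is needed.

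\begin{theo}\label{th:periodic}
Let $x^*$ be a critical point with $J_{ii}\succ0$ for all $i$. Some periodic schedule makes $x^*$ exponentially stable if and only if $\det J\ne0$. In that case the period can be taken to be at most $2n^2(1+\max_id_i)$.
\end{theo}

The proof uses two classical facts.
\begin{itemize}
\item If a real Lie algebra of matrices acts on a direct sum of irreducible invariant subspaces, then it is the direct sum of its center and its derived algebra \citep[Chapter III, Theorem 10]{jacobson}.
\item Let $X_1,\dots,X_N$ generate the Lie algebra of a connected Lie group of dimension $D$. Then, for some indices $i_1,\dots,i_D$, the set of products $e^{\tau_1X_{i_1}}\cdots e^{\tau_DX_{i_D}}$ with $\tau\in\R^D$ has nonempty interior in the group. This is the accessibility argument of \citet{krener}, applied to invariant vector fields.
\end{itemize}

\begin{proof}
(For Theorem \ref{th:periodic}). Exponential stability under a periodic schedule is equivalent to the derivative of the period map having spectral radius less than one. If $Jv=0$ with $v\ne0$, this derivative fixes $v$. So $\det J\ne0$ is necessary. Assume it from now on.
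\begin{enumerate}
\item \emph{For every real $\tau$, the matrix $e^{\tau X_i}$ is a limit of products of at most $d_i+1$ steps of player $i$.} The space $\R^n$ is the direct sum of block $i$, where $X_i$ acts as $J_{ii}$, and of the kernel of $E_i^\top J$, where $X_i$ vanishes. Hence $X_i$ is diagonalizable with nonnegative eigenvalues.

Let $\mu_1,\dots,\mu_\ell$ be its distinct positive eigenvalues. For real numbers $c_1,\dots,c_\ell$, use the rates $\eta$ and $(1+c_j/\eta)/\mu_j$ for $j\le\ell$. They are positive for large $\eta$. The product of these steps is $\chi_\eta(X_i)$ for a polynomial $\chi_\eta$ with $\chi_\eta(0)=1$ and
\[
\lim_{\eta\to\infty}\chi_\eta(\mu_j)=c_j\mu_j\prod_{l\ne j}(1-\mu_j/\mu_l).
\]
Choose $c_j$ so that this limit equals $e^{\tau\mu_j}$.

\item \emph{The Lie algebra $\g$ generated by $X_1,\dots,X_N$ contains a matrix $Z$ whose eigenvalues all have positive real part.} Take a maximal chain of $\g$-invariant subspaces of $\R^n$. Let $\pi$ be the representation of $\g$ on the direct sum of the successive quotients, which are irreducible. We have $J=\sum_iX_i\in\g$. By the first fact, there is $Z\in\g$ such that $\pi(Z)$ is central in $\pi(\g)$ and $\pi(J-Z)$ is a sum of commutators of elements of $\pi(\g)$. On each quotient $V$, it follows that
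\[
\Tr_V(Z)=\Tr_V(J)=\sum_i\Tr_V(X_i).
\]
Each $X_i$ acts on $V$ diagonalizably, with nonnegative eigenvalues. If the sum were zero, every $X_i$ would vanish on $V$. Then $J$ would vanish on $V$, contradicting $\det J\ne0$. So $\Tr_V(Z)>0$.

The kernel in $V$ of any real polynomial in $Z$ is $\g$-invariant. The minimal polynomial of $Z$ on $V$ is therefore irreducible over $\R$. All eigenvalues of $Z$ on $V$ then have the same real part, namely $\Tr_V(Z)/\dim V>0$. The spectrum of $Z$ is the union of its spectra on the quotients.

\item Let $\Gamma$ be the connected Lie group of matrices with Lie algebra $\g$, of dimension $D\le n^2$. The second fact gives a nonempty open set $O\subset\Gamma$ of products of $D$ exponentials. The set $OO^{-1}$ is a neighborhood of the identity, so it contains $e^{-\epsilon Z}$ for small $\epsilon>0$. This matrix has spectral radius less than one and is a product of $2D$ matrices of the form $e^{\tau X_i}$. Approximate each factor as in the first step. By continuity of the spectral radius, the resulting word, repeated periodically, makes $x^*$ exponentially stable.\qedhere
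\end{enumerate}
\end{proof}

The same schedule works for all nearby Jacobians. Moreover, applying the theorem to a direct sum shows that any finite family of such equilibria, possibly from different games, is stabilized by one periodic schedule. We do not know whether a single aperiodic schedule stabilizes all of them, including the non-generic ones.

\section{Limits of Learning Rate Control}

In Theorem \ref{th:main}, the time at which convergence sets in depends on the game. We now show that it cannot be bounded by the usual parameters. The lower bounds allow simultaneous moves and learning rates of either sign. In both families below, $J_{ii}=I$ and the origin is the unique Nash equilibrium.

\begin{prop}\label{pr:lower}
Fix any real learning rates $\eta_i(t)$ and any time $T$.
\begin{itemize}
\item Identify $\R^2$ with $\mathbb C$. For $|z-1|=1$, consider the two-player game $f_1=\frac12|x_1-x_2|^2$, $f_2=\frac12|x_2-zx_1|^2$. Its Jacobian has condition number at most $7$. For some such $z$, the trajectory from $x(0)=(1,1)$ satisfies $|x_1(T)|\ge1$.
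\item For $\alpha\in[2,4]$, consider $N\ge2$ scalar players with $f_i=\frac12(x_i-\alpha x_{i+1})^2$, where indices are taken modulo $N$. The Jacobian has condition number at most $3$. If $|x(T)|\le|x(0)|/2$ for all $\alpha$ and all $x(0)$, then $T\ge\frac N2\sqrt{2^N-1}$.
\end{itemize}
\end{prop}

\begin{proof}
(For Proposition \ref{pr:lower}). In the first family, the Jacobian is a complex $2\times2$ matrix with determinant of modulus $1$ and norm at most $\sqrt7$. This gives the condition number. The iterate $x_1(T)$ is a polynomial in $z$. At $z=1$ the point $(1,1)$ is critical, so this polynomial takes the value $1$. The maximum modulus principle gives the claim.

In the second family, the singular values of the Jacobian lie in $[\alpha-1,\alpha+1]$. Write $x(T)=M(\alpha)x(0)$. In the expansion of $M(\alpha)$, each factor $\alpha$ shifts the index by one. Hence
\[
M(\alpha)_{1j}=\alpha^{j-1}\chi_j(\alpha^N),\qquad 1\le j\le N,
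\]
for polynomials $\chi_j$ of degree at most $T/N$. Let $\chi=\sum_j\chi_j$. At $\alpha=1$ the vector of ones is critical, so $\chi(1)=1$. For $\alpha\in[2,4]$, the Cauchy--Schwarz inequality gives
\[
|\chi(\alpha^N)|\le\|M(\alpha)\|\Big(\sum_{j\ge0}4^{-j}\Big)^{1/2}\le\frac1{\sqrt3}.
\]
We use the extremal property of Chebyshev polynomials: a real polynomial of degree at most $\ell$ that is bounded by $1$ on an interval of length $L$ is bounded by $\cosh\big(\ell\operatorname{arccosh}(1+2u/L)\big)\le\cosh\big(2\ell\sqrt{u/L}\big)$ at distance $u$ from that interval. On the interval $[2^N,4^N]$ and at the point $1$, this yields
\[
\sqrt3\le\cosh\Big(\frac{2T}{N\sqrt{2^N-1}}\Big).
\]
Since $\cosh1<\sqrt3$, the bound on $T$ follows.
\end{proof}

The iterate $x(T)$ is continuous in the Jacobian, and generic Jacobians are dense. The first statement therefore gives, for every $T$, a generic two-player game in dimension four with condition number at most $8$ and $|x_1(T)|>1/2$. Thus a schedule fixed in advance can converge on every generic quadratic game that has a Nash equilibrium, but it cannot do so uniformly, even over small and well-conditioned games.

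\end{document}
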